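# An $n^{O(m)}$ Algorithm for the Finite Infimum in Interval Linear Programming and Its Optimality under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear programs with $m$ equations and $n\ge m$ nonnegative variables whose coefficients range over independent intervals. If every realization has a finite optimum, then the least optimal value is reached in one of $2^m$ extremal subproblems. Mráz showed that these subproblems can miss the infimum of the finite optimal values when infeasible realizations occur. We prove that all finite optimal values are reached on $n^{O(m)}$ explicit faces of the data box, each of dimension at most $2m+1$. For rational data of length $L$, this gives the exact set of finite optimal values, and the exact range of each component of the optimal solutions, in time $n^{O(m)}L^{O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponent $O(m)$ cannot be replaced by $o(m)$ for either task, even if $n=5m$. Unconditionally, for large $m$ and $n\ge5m$, the greatest number of connected components of a level set of the finite optimal value is $n^{\Theta(m)}$.

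**Key words:** interval linear programming, worst finite optimal value, optimal solution set, exact algorithms, Exponential Time Hypothesis.

## 0 Introduction

The two main tasks of interval linear programming (abbr. ILP) are to bound the optimal values and to bound the optimal solutions of a family of linear programs, see Hladík [4] and Rohn [15]. For a maximization problem, the upper bound of the values is given by one linear program. The lower bound is given by $2^m$ extremal subproblems, provided that each subproblem has a finite optimum (Mráz [10, Theorem 4]). Example 1 of [10] shows that, without this assumption, some subproblem may have a smaller finite value than all feasible extremal ones. We ask what has to replace the extremal subproblems, and the number $2^m$, in that case.

The infimum of the finite values was studied by Hladík [5], who proved its NP-hardness and proposed an inspection of bases. Recent work treats network problems with an exact constraint matrix [13], [14]. The set of optimal solutions and the range of a linear function on it are studied in [3] and [9]. For a general interval matrix we know of no earlier exact method other than quantifier elimination applied to the optimality conditions. Even for a fixed basis this involves of the order of $m^2$ unknowns, so it gives a running time exponential in $m^2$. On the other hand, NP-hardness leaves open that $2^{O(m)}$ linear programs might suffice, as they do for testing whether a given point is optimal in some subproblem [12].

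We show that the answer is $n^{\Theta(m)}$ in the following sense.

- There are $n^{O(m)}$ faces of the data box, of dimension at most $2m+1$ and specified independently of the data, on which all finite optimal values are reached. For rational data, both main tasks can be solved exactly in time $n^{O(m)}L^{O(1)}$ (Theorems 1 and 2).
- Under ETH, this is optimal up to the constant in the exponent (Theorems 3 and 4). In particular, $2^{O(m)}$ linear programs of polynomial size do not suffice even for $n=5m$. For the bounds of optimal solutions this holds even if all subproblems have a finite optimum.
- Unconditionally, the level sets have at most $n^{O(m)}$ components, and they can have $n^{\Omega(m)}$ components if $m$ is large and $n\ge5m$ (Theorems 2 and 5).

Several tools are borrowed. Rada, Hladík and Garajová [12] scale the rows by dual variables. We scale the columns by primal variables too, and then use basic solutions as in the network simplex method. Grouping binary choices into lists is a standard device, see Pătraşcu and Williams [11]. Lower bounds of the form $m^{\Omega(m)}$ for other problems were developed in [7]. The main point of our construction is that an interval matrix with $O(k)$ rows and columns can store $k$ lists of length $k$ and force the choice of one item from each.

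Section 1 fixes the notation. Section 2 contains the faces and the algorithm. Section 3 contains the lower bounds.

## 1 Notations and the Strongly Solvable Case

Let $[A]=\{A:\underline A\le A\le\overline A\}$ be an interval $m\times n$ matrix with $2\le m\le n$, let $[b]=\{b:\underline b\le b\le\overline b\}$, and let $c\in\mathbb R^n$. The *ILP problem* consists of the *subproblems*

$$S(A,b):\qquad f(A,b)=\sup\{c^Tx: Ax=b,\ x\ge0\},$$

where $(A,b)$ runs through the *data box* $[A]\times[b]$. The problem is *strongly solvable* if $f$ is finite on the whole box.

We call $(x,y)$ an *optimal pair* of $S(A,b)$ if

$$Ax=b,\quad x\ge0,\quad A^Ty\ge c,\quad x^T(A^Ty-c)=0. \tag{1}$$

By duality, $x$ is an optimal solution if and only if it belongs to an optimal pair. For a fixed pair, conditions (1) are linear in $(A,b)$.

Let $X^{opt}$ be the set of optimal solutions of all subproblems. For $d\in\mathbb R^n$ put

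$$V(d)=\{d^Tx:x\in X^{opt}\}.$$

Then $V(c)$ is the set of all finite optimal values, and $\underline f_{fin}=\inf V(c)$ is called the *finite infimum*. If $d$ is a unit vector, then $V(d)$ is the range of one component of the optimal solutions. For real $\alpha$ we define the *level set*

$$\Lambda(\alpha)=\{(A,b)\in[A]\times[b]:-\infty<f(A,b)\le\alpha\}.$$

For $h\in\{-1,1\}^m$, the *extremal subproblem* $S(A_h,b_h)$ has the $i$-th equation $(\overline Ax)_i=\underline b_i$ if $h_i=1$, and $(\underline Ax)_i=\overline b_i$ if $h_i=-1$. If $h_iy_i\ge0$ for all $i$, then a termwise comparison gives

$$A^Ty\le A_h^Ty,\qquad b_h^Ty\le b^Ty \tag{2}$$

throughout the data box, see [10, Lemma 2]. The argument of [10, Theorem 4] can be stated as follows.

**Lemma 1** *If an ILP problem is strongly solvable, then each connected component of $\Lambda(\alpha)$ contains some $(A_h,b_h)$. Hence there are at most $2^m$ components.*

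**Proof.** Let $(x,y)$ be an optimal pair for $(A,b)\in\Lambda(\alpha)$, and choose $h$ with $h_iy_i\ge0$ for all $i$. By (2), along the segment from $(A,b)$ to $(A_h,b_h)$ the vector $y$ stays dual feasible and its objective value does not increase. All subproblems are feasible, so the segment lies in $\Lambda(\alpha)$. □

## 2 Calculating the Finite Infimum

The segment used in Lemma 1 preserves only the dual solution, and in general it leads to infeasible subproblems. We shall move the data in a way that preserves the whole optimal pair.

Fix a set $J\subseteq\{1,\dots,n\}$ with $|J|\le m+1$ and a vector $s\in\{-1,0,1\}^m$. A *position* is a pair $(i,j)$ with $1\le i\le m$ and $j\in J\cup\{0\}$. It refers to the coefficient $A_{ij}$ if $j\in J$, and to $b_i$ if $j=0$. Order the positions lexicographically, and give the $l$-th position $p$ the weight $\gamma_p=2^l$.

Let $M=M(J,s)$ be the matrix with one row for each $i\le m$, one row for each $j\in J$, and the columns

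$$M_{(i,j)}=e_i+s_ie'_j\quad(j\in J),\qquad M_{(i,0)}=-e_i.$$

Here $e_i$ and $e'_j$ are the unit vectors of the two kinds of rows. Let $B$ be a basis of $M$, i.e. a maximal set of positions with linearly independent columns. For $p\notin B$ write $M_p=\sum_{q\in B}\kappa_qM_q$, and define the *reduced weight*

$$\rho_p=\gamma_p-\sum_{q\in B}\kappa_q\gamma_q.$$

**Lemma 2** *We have $\rho_p\ne0$ for each $p\notin B$.*

**Proof.** Whenever $s_i=-1$, change the signs of row $i$ and of the columns $(i,j)$. We get the incidence matrix of a bipartite graph together with some signed unit columns. Thus $M$ is totally unimodular, and $\kappa_q\in\{-1,0,1\}$ by Cramer's rule. A nonempty signed sum of distinct powers of two is not zero. □

Put $h_i=1$ if $s_i\ge0$ and $h_i=-1$ otherwise. The *basic face* $\mathcal F(J,s,B)$ of the data box is defined by three rules.

- The columns of $A$ outside $J$ equal the corresponding columns of $A_h$.
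- The coefficient in a position $p\notin B$ equals its upper bound if $\rho_p>0$, and its lower bound if $\rho_p<0$.
- The coefficients in the positions of $B$ vary in their intervals.

The choice of the bounds depends only on $(J,s,B)$. There are at most $m(m+2)$ positions, and $|B|\le2m+1$. Hence the number of triples $(J,s,B)$ is at most

$$(n+1)^{m+1}\,3^m\,(m+1)^{4m+2}=n^{O(m)}. \tag{3}$$

**Theorem 1** *Let $(x,y)$ be an optimal pair of some subproblem, and let $J=\{j:x_j>0\}$ have at most $m+1$ elements. Put $s=\operatorname{sgn}y$. Then there is a basis $B$ such that $(x,y)$ is an optimal pair of a subproblem from $\mathcal F(J,s,B)$.*

**Proof.** By (2), replacing the columns outside $J$ by those of $A_h$ preserves (1). For the remaining coefficients, conditions (1) read

$$\sum_{j\in J}A_{ij}x_j=b_i\quad(i\le m),\qquad \sum_{i\le m}y_iA_{ij}=c_j\quad(j\in J). \tag{4}$$

Put $\omega_i=|y_i|$ if $y_i\ne0$, and $\omega_i=1$ otherwise. Introduce the unknowns

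$$\zeta_{(i,j)}=\omega_iA_{ij}x_j,\qquad\zeta_{(i,0)}=\omega_ib_i.$$

Each of them is a fixed positive multiple of its coefficient, so lower and upper bounds correspond to lower and upper bounds. System (4) is equivalent to

$$\sum_{j\in J}\zeta_{(i,j)}-\zeta_{(i,0)}=0\quad(i\le m),\qquad\sum_{i\le m}s_i\zeta_{(i,j)}=c_jx_j\quad(j\in J). \tag{5}$$

The matrix of (5) is $M(J,s)$. The magnitudes of $x$ and $y$ now occur only in the bounds and in the right-hand side.

Maximize $\sum_p\gamma_p\zeta_p$ subject to (5) and the bounds. This linear program is feasible and bounded. After deleting redundant equations, the simplex method with bounded variables [2, Chapter 8] gives a basis $B$ and an optimal solution with the following property: a nonbasic unknown is at its upper bound if its reduced weight is positive, and at its lower bound if its reduced weight is negative. By Lemma 2 this covers all nonbasic unknowns. The corresponding data lie in $\mathcal F(J,s,B)$ and satisfy (1). □

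Let $A_j$ denote the $j$-th column of $A$. With a triple $(J,s,B)$ we associate the system

$$\begin{gathered}(A,b)\in\mathcal F(J,s,B),\qquad A_Jx_J=b,\qquad x_J\ge0,\qquad v=d_J^Tx_J,\\ A_j^Ty=c_j\ \ (j\in J),\qquad A_j^Ty\ge c_j\ \ (j\notin J).\end{gathered} \tag{6}$$

Besides $v$, it has at most $4m+2$ unknowns, namely $x_J$, $y$ and the coefficients in $B$. It has $O(n)$ constraints of degree at most two.

We use two known facts on a system of $N\ge2$ equations and weak inequalities of degree at most two in $r$ real unknowns.

- Its solution set has at most $N^{O(r)}$ connected components (Milnor [8]).
- For rational coefficients of length $L$, a quantifier-free description of its projection to one coordinate can be computed in $N^{O(r)}L^{O(1)}$ bit operations [1, Theorem 14.16]. Real root isolation turns this description, within a bound of the same form, into a list of points and intervals with algebraic or infinite endpoints.

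**Algorithm FIN**

0. Set $V:=\emptyset$.
1. For each triple $(J,s,B)$, compute the projection of the solution set of (6) to the coordinate $v$, and add it to $V$.
2. Sort the endpoints, merge the intervals and output $V$.

**Theorem 2** *For rational $[A],[b],c,d$ of total length $L$, Algorithm FIN computes $V(d)$ in time $n^{O(m)}L^{O(1)}$. In particular, for $d=c$ it finds $\underline f_{fin}$ and decides whether this value is attained. For arbitrary real data, each level set $\Lambda(\alpha)$ has at most $n^{O(m)}$ connected components.*

**Proof.** A solution of (6), completed by $x_j=0$ for $j\notin J$, satisfies (1). Hence $V\subseteq V(d)$.

Conversely, let $(x,y)$ be an optimal pair of $S(A,b)$. By Carathéodory's theorem there is $x'\ge0$ with $Ax'=b$ and $d^Tx'=d^Tx$ whose support is contained in that of $x$ and has at most $m+1$ elements. Then $(x',y)$ is also an optimal pair, and Theorem 1 gives $d^Tx\in V$. The running time follows from (3) and the second fact.

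Now let $(A,b)\in\Lambda(\alpha)$. Choose an optimal pair whose primal support has at most $m+1$ elements. By Theorem 1, some $(A',b')$ in a basic face has the same optimal pair. By linearity of (1), so does every point of the segment from $(A,b)$ to $(A',b')$. Hence this segment lies in $\Lambda(\alpha)$.

The solution sets of the systems (6), with $d=c$ and the additional constraint $v\le\alpha$, are mapped continuously into $\Lambda(\alpha)$. We have shown that their images meet each component of $\Lambda(\alpha)$. The last assertion follows from (3) and the first fact. □

**Remark** Intervals of zero width are allowed in this section. An interval objective is covered as well: add the interval equation $[c]^Tx-x^++x^-=0$ and maximize $x^+-x^-$, where $x^+,x^-\ge0$. □

## 3 Optimality of the Exponent

We first show that an ILP problem can simulate a linear system whose column sums are prescribed by common parameters. Then we encode Subset Sum in such a system.

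A *linked system* has $\mu$ equations $Ez=g$ in $\nu$ unknowns $z\ge0$, and a parameter $\pi\in[0,R]^k$, where $k,R\ge1$. One entry in each column of $E$ is called *linked*. For every other entry an interval is given, possibly a single point. For each column $j$ an affine function

$$\lambda_j(\pi)=\lambda_{0j}+\sum_{l=1}^k\lambda_{lj}\pi_l$$

is given. All the data are integers.

A matrix $E$ is *admissible for* $\pi$ if its nonlinked entries lie in their intervals and

$$\sum_{i=1}^{\mu}E_{ij}=\lambda_j(\pi)\qquad(j=1,\dots,\nu). \tag{7}$$

Thus (7) determines the linked entries. A *$\theta$-solution* is a triple $(\pi,E,z)$ such that $\pi\in[0,R]^k$, $E$ is admissible for $\pi$, $z\ge0$ and $\|Ez-g\|_\infty\le\theta$.

**Lemma 3** *Let a linked system and a rational $\theta\in(0,1]$ be given. Put $m=\mu+k+2$ and $n=\nu+2(m-1)$. Let an integer $G\ge\max\{m,R\}$ bound the absolute values of all $g_i$, all $\lambda_{lj}$ and all entries of admissible matrices. Put $\eta=\theta/(14G^5)$. Then one can construct in polynomial time an $m\times n$ ILP problem with $c\ge0$, with all intervals of $[A]$ and $[b]$ of positive width, and with the following properties.*

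*(a) If there is a $0$-solution with $\|z\|_1\le G$, then some subproblem has an optimal pair with $c^Tx=0$, $\|x\|_1\le G$ and $\|y\|_\infty\le G/\eta^2$. Its matrix contains $E$ in a fixed $\mu\times\nu$ block.*

*(b) At least one subproblem has a finite optimum.*

*(c) Let $A\in[A]$, and let $b$ be within distance $\eta$ of $[b]$ in the maximum norm. If $x$ is feasible for $S(A,b)$ and $c^Tx<1$, then $\|x\|_1<3G$. If $x$ is also optimal, then there is a $\theta$-solution $(\pi,E,z)$. In each column with $z_j>0$, the matrix $E$ differs from the fixed block of $A$ by at most $\theta$ in every entry.*

**Proof.** The rows of the ILP problem are row $0$, then $\mu$ *working* rows, $k$ *parameter* rows and one *bounding* row. We begin with $\nu$ *main* columns, whose objective coefficients are zero, and with the right-hand side:

| row | main column $j$ | right-hand side | $[\underline y_i,\overline y_i]$ |
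|---|---|---|---|
| $0$ | $-\lambda_{0j}$ | $[-2G^2,2G^2]$ | $\{1\}$ |
| working row $i$ | the interval of $E_{ij}$, or $[-G,G]$ if it is linked | $g_i$ | $\{1\}$ |
| parameter row $l$ | $-\lambda_{lj}$ | $[-2G^2,2G^2]$ | $[0,R]$ |
| bounding row | $1$ | $[0,G]$ | $\{0\}$ |

The fixed block consists of the working rows and the main columns. The last column of the table defines an auxiliary box. Its elements are the vectors $y(\pi)=(1;1,\dots,1;\pi;0)$.

For each row $i\ne0$ we add two *guard* columns

$$\overline y_ie_0-e_i,\qquad e_i-\underline y_ie_0,$$

both with the objective coefficient $1/\eta$. Finally, we widen every entry of the matrix and of the right-hand side by $\eta$ on both sides. We write $x=(z,\xi)$, where $\xi$ belongs to the guard columns.

Let $E$ be admissible for $\pi$. Let $A(E)\in[A]$ have the main columns from the table with the block $E$, and the guard columns with $\eta$ added in row $0$. By (7), the vector $y(\pi)$ is orthogonal to each main column. Its product with each guard column is at least $\eta$. Hence $y(\pi)/\eta^2$ is dual feasible.

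(a) Take $A=A(E)$, $x=(z,0)$ and $b=Ax$. Then $b\in[b]$, and $(x,y(\pi)/\eta^2)$ is the required pair.

(b) Take any $E$ admissible for $\pi=0$, and let $A=A(E)$. Produce the value $g_i$ in each working row by using one of its guard columns at the level $|g_i|$. The resulting value in row $0$ has absolute value at most $2\mu G\le2G^2$, and the other rows get the value zero. This gives a subproblem that is both primal and dual feasible.

(c) The inequality $c^Tx<1$ means $\|\xi\|_1<\eta$. The entries of the guard columns have absolute value at most $2G$, so the bounding row gives

$$(1-\eta)\|z\|_1\le G+2\eta+2G\eta.$$

Therefore $\|z\|_1\le2G$ and $\|x\|_1<3G$.

Now let $(x,y)$ be an optimal pair. We have $y\ne0$ because $c$ has positive components. The dual constraints of the guard columns imply

$$\underline y_iy_0-\eta\|y\|_1\le y_i\le\overline y_iy_0+\eta\|y\|_1\qquad(i\ne0). \tag{8}$$

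It follows that $\|y\|_1\le mG|y_0|+m\eta\|y\|_1$, and so $\|y\|_1\le2G^2|y_0|$. In particular, $y_0\ne0$. For a parameter row, (8) gives $Ry_0\ge-4G^2\eta|y_0|$. Since $4G^2\eta<1\le R$, we conclude that $y_0>0$.

Put $\hat y=y/y_0$. By (8) there is $\pi\in[0,R]^k$ with

$$\|\hat y-y(\pi)\|_\infty\le2G^2\eta.$$

For a main column $A_j$, choose a column $A_j^\circ$ allowed by the table with $\|A_j-A_j^\circ\|_\infty\le\eta$. If $z_j>0$, then $\hat y^TA_j=0$ by (1), and hence

$$\Big|\sum_{i\text{ working}}A^\circ_{ij}-\lambda_j(\pi)\Big|=|y(\pi)^TA_j^\circ|\le2G^2\eta+2G^2\eta\cdot mG\le4G^4\eta.$$

Let $E$ be the matrix admissible for $\pi$ whose nonlinked entries are the $A^\circ_{ij}$. In each column with $z_j>0$ we get $|E_{ij}-A_{ij}|\le5G^4\eta\le\theta$. The working rows of $Ax=b$ now yield

$$\|Ez-g\|_\infty\le5G^4\eta\cdot2G+2G\eta+2\eta\le14G^5\eta=\theta.\qquad\square$$

Consider now $k$ lists of integers $w_i(0),\dots,w_i(\ell-1)$, $i=1,\dots,k$, where $\ell\ge2$. Let an integer $W\ge1$ bound their absolute values. A *zero selection* is a vector $p\in\{0,\dots,\ell-1\}^k$ with $\sum_iw_i(p_i)=0$. Put

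$$R=3\ell-1,\qquad K=4kW.$$

For $\sigma\in\{-1,1\}$ and $t=0,\dots,R$ define

$$F_i^\sigma(t)=\sigma w_i(\lfloor t/3\rfloor)+\begin{cases}Kt^2&\text{if }t\equiv1\pmod 3,\\ K(t^2-1)&\text{otherwise.}\end{cases}$$

Extend $F_i^\sigma$ to $[0,R]$ by linear interpolation. Its first slope is $2K$. At an interior integer $t$, its slope increases by $0$ if $t\equiv1\pmod3$, and by a number in $[3K-2W,3K+2W]$ otherwise. Hence $F_i^\sigma$ is convex, and there are integers $0\le u^\sigma_{it}\le4K$ such that

$$F_i^\sigma(\pi_i)=F_i^\sigma(0)+\sum_{t=0}^{R-1}u_{it}^\sigma\max\{\pi_i-t,0\}. \tag{9}$$

Note also that $|F_i^\sigma|\le2KR^2$. For $\pi\in[0,R]^k$ put

$$\Phi^\sigma(\pi)=\sum_{i=1}^k\big(F_i^\sigma(\pi_i)-K\pi_i^2\big).$$

**Lemma 4** *If $p$ is a zero selection and $\pi_i=3p_i+1$ for all $i$, then $\Phi^\sigma(\pi)=0$ for both $\sigma$. Conversely, if $\Phi^\sigma(\pi)>-1$ for both $\sigma$, then there is a zero selection $p$ with $\pi_i\in[3p_i,3p_i+2]$ for all $i$.*

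**Proof.** On an interval $[3p_i,3p_i+2]$ we have

$$F_i^\sigma(\pi_i)-K\pi_i^2=\sigma w_i(p_i)-K(\pi_i-3p_i-1)^2. \tag{10}$$

This gives the first assertion.

Two consecutive intervals of this kind are separated by a gap of length one. At the ends of a gap, the left-hand side of (10) is at most $W-K$. Inside the gap it exceeds its linear interpolant by at most $K/4$. Thus, if some $\pi_i$ lies in a gap, then $\Phi^\sigma(\pi)\le kW-3K/4\le-2$.

Under the assumption of the second assertion, each $\pi_i$ therefore lies in some $[3p_i,3p_i+2]$. By (10), both integers $\pm\sum_iw_i(p_i)$ exceed $-1$, so they are zero. □

We express the two inequalities $\Phi^\sigma\ge0$ by a linked system in two ways. The first one needs only $O(k+\ell)$ rows and columns, although it stores $k\ell$ list items. The second one is suitable for long lists.

**Lemma 5** *Put $\theta=1/(20kKR^2)$. There are two linked systems, of sizes*

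$$\text{(I)}\ \ \mu=4R+6k+2,\ \ \nu=4R+6k,\qquad\quad\text{(II)}\ \ \mu=6k+2,\ \ \nu=2k(R+2),$$

*each with the following properties.*

*(a) Each zero selection $p$ gives a $0$-solution with $\pi_i=3p_i+1$ for all $i$ and $\|z\|_1\le25kKR^2$.*

*(b) Each $\theta$-solution satisfies $\Phi^\sigma(\pi)>-1$ for both $\sigma$.*

*(c) All $g_i$, all $\lambda_{lj}$ and all entries of admissible matrices have absolute value at most $25kKR^2$.*

**Proof.** Each system consists of two parts, one for each $\sigma$, which share only the parameter $\pi$. We describe one part and omit $\sigma$. The indices range over $i=1,\dots,k$ and $t=0,\dots,R-1$. In both systems there are unknowns $v_i,q_i$ and equations

$$v_i=K,\qquad\pi_iv_i-q_i=0. \tag{11}$$

In a $\theta$-solution they give $|q_i-K\pi_i|\le2R\theta$.

*System (I).* We add unknowns $o_t,r_i,r'_t$ and the equations

$$o_t=1,\qquad\sum_ta_{it}o_t-r_i=0,\qquad r'_t-\Big(\sum_ia_{it}\Big)o_t=0, \tag{12}$$

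$$\sum_i\pi_i(r_i-q_i)-\sum_tt\,r'_t=-\sum_iF_i(0), \tag{13}$$

with interval coefficients $a_{it}\in[0,u_{it}]$.

This is a linked system. The column of $o_t$ has the sum $1$, and its linked entry is $-\sum_ia_{it}$. The columns of $v_i$, $q_i$ and $r_i$ have the sums $1+\pi_i$, $-1-\pi_i$ and $-1+\pi_i$, and their linked entries are the coefficients $\pm\pi_i$. The column of $r'_t$ has the sum $1-t$, and its linked entry is $-t$.

If (11) and (12) hold exactly, then the left-hand side of (13) minus its right-hand side equals

$$\Psi=\sum_iF_i(0)+\sum_{i,t}a_{it}(\pi_i-t)-K\sum_i\pi_i^2.$$

By (9) we have $\Psi\le\Phi(\pi)$. Equality holds if $a_{it}=u_{it}$ for $t<\pi_i$ and $a_{it}=0$ otherwise. Together with Lemma 4, this choice gives the $0$-solution in (a). Its unknowns are nonnegative, and their sum in one part is at most $11kKR$.

In a $\theta$-solution, (12) gives

$$\Big|r_i-\sum_ta_{it}\Big|\le5KR\theta,\qquad\Big|r'_t-\sum_ia_{it}\Big|\le5Kk\theta.$$

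Substituting into (13), we obtain

$$\Phi(\pi)\ge\Psi\ge-\theta\,(1+2kR^2+10kKR^2)>-1.$$

*System (II).* Let $\varphi_{it}$ be the affine function that agrees with $F_i$ on $[t,t+1]$. By convexity, $F_i=\max_t\varphi_{it}$ on $[0,R]$. We add to (11) unknowns $z_{it}$ and the equations

$$\sum_tz_{it}=1,\qquad\sum_{i,t}\varphi_{it}(\pi_i)z_{it}-\sum_i\pi_iq_i=0. \tag{14}$$

The column of $z_{it}$ has the sum $1+\varphi_{it}(\pi_i)$, and its linked entry is $\varphi_{it}(\pi_i)$. The columns of $v_i$ and $q_i$ are as before.

To get (a), put $z_{it}=1$ for $t=3p_i$ and $z_{it}=0$ otherwise. In a $\theta$-solution we have

$$\sum_t\varphi_{it}(\pi_i)z_{it}\le F_i(\pi_i)\sum_tz_{it}\le F_i(\pi_i)+2KR^2\theta.$$

Hence (14) gives $\Phi(\pi)\ge-\theta\,(1+2kR^2+2kKR^2)>-1$.

Finally, (c) follows in both cases from $u_{it}\le4K$ and $|F_i|\le2KR^2$. These bounds imply that $\varphi_{it}$ has slope at most $4KR$, and absolute value at most $6KR^2$ on $[0,R]$. □

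The Subset Sum problem asks whether some subset of $N$ given integers has a given sum. Logarithms below are binary.

**Theorem 3** *There is a constant $m_0$ with the following property. Let $m\ge m_0$, $n\ge5m$ and $N\le\frac1{60}m\log n$. From a Subset Sum instance with $N$ items one can construct, in time polynomial in $n$ and in the length of the instance, two $m\times n$ ILP problems.*

*(i) In the first one, all intervals of $[A]$ and $[b]$ have positive width. Its finite infimum equals $0$ if the instance has a solution, and it lies in $[1,\infty)$ otherwise.*

*(ii) The second one is strongly solvable and satisfies $\underline b<\overline b$. The value $\inf\{x_n:x\in X^{opt}\}$ equals $0$ if the instance has a solution, and it is at least $1$ otherwise.*

**Proof.** Put

$$k=\Big\lfloor\frac{m-2}{19}\Big\rfloor,\qquad\ell=\max\Big\{k,\Big\lfloor\frac n{40k}\Big\rfloor\Big\}.$$

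Then $\ell\ge\lfloor\sqrt{n/40}\rfloor$. For large $m_0$ we have $k\ge m/20$ and $\lfloor\log\ell\rfloor\ge\frac13\log n$, so

$$k\lfloor\log\ell\rfloor\ge\tfrac1{60}\,m\log n. \tag{15}$$

Split the items into $k$ groups of at most $\lfloor\log\ell\rfloor$ items. List the subset sums of each group, repeating entries to reach the length $\ell$. Subtract the target from the entries of the first list. A zero selection exists if and only if the instance has a solution.

Use system (I) if $\ell=k$, and system (II) otherwise. In the first case $\mu=18k-2$ and $\nu=18k-4$. In the second case $\mu=6k+2$ and $\nu\le8k\ell$. In both cases

$$\mu+k+2\le m-2,\qquad\nu\le n/5\le n-4m. \tag{16}$$

We may increase $\mu$ and $\nu$ by adding zero equations and zero columns with $\lambda_j=0$. We apply Lemma 3 with $\theta$ from Lemma 5 and $G=m+25kKR^2$.

(i) By (16), we can pad the linked system so that Lemma 3 gives an $m\times n$ problem. All its finite optimal values are nonnegative, and at least one exists. A zero selection gives the value $0$ by Lemmas 5(a) and 3(a). Conversely, a finite optimal value below $1$ gives a zero selection by Lemmas 3(c), 5(b) and 4.

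(ii) Put $m_1=m-2$. By (16), we can pad the linked system so that Lemma 3 gives a problem $[A],[b],c$ with $m_1$ rows and $n-2m_1-2$ columns. Add nonnegative variables $x^+,x^-\in\mathbb R^{m_1}$ and $x',x''\in\mathbb R$, with $x''$ as the last one. Let $e$ denote a vector of ones. Consider the $m\times n$ ILP problem

$$\begin{aligned}\text{maximize}\quad&c^Tx-G\eta^{-2}e^T(x^++x^-)\\ \text{subject to}\quad&[A]x+x^+-x^-=[b],\\ &e^Tx+x'=[3G,3G+1],\\ &x''-c^Tx-\eta^{-1}e^T(x^++x^-)=[0,1].\end{aligned} \tag{17}$$

Each subproblem has a feasible solution with $x=0$, and its objective is at most $(3G+1)/\eta$. Thus (17) is strongly solvable.

Suppose that a zero selection exists, and take the optimal pair from Lemma 3(a). Choose the last two right-hand sides as $3G$ and $0$. Extend the pair by $x^+=x^-=0$, $x'=3G-e^Tx$, $x''=0$, and by zero dual variables for the last two rows. Since $\|y\|_\infty\le G/\eta^2$, this is an optimal pair, and it has $x''=0$.

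Conversely, suppose that an optimal solution of a subproblem of (17) has $x''<1$. The last equation gives $c^Tx<1$ and $e^T(x^++x^-)<\eta$. Hence $b'=b-x^++x^-$ is within distance $\eta$ of $[b]$, and $x$ is feasible for $S(A,b')$. By Lemma 3(c) we have $e^Tx<3G$, so $x'>0$.

If $x$ were not optimal for $S(A,b')$, we could move it slightly towards a better solution while keeping $x^+$ and $x^-$ fixed. The variable $x'$ would stay positive and $x''$ would increase. This would improve the solution of (17), a contradiction. Thus $x$ is optimal, and Lemmas 3(c), 5(b) and 4 give a zero selection. □

The Exponential Time Hypothesis states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $r$ variables cannot be decided in time $O(2^{\delta r})$. By the Sparsification Lemma [6] and the standard reduction to Subset Sum, it implies the following. For some $\varepsilon_0>0$, Subset Sum with $N$ items of $O(N)$ bits cannot be decided in time $O(2^{\varepsilon_0N})$.

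**Theorem 4** *Assume ETH. Consider the following two tasks for rational data of length $L$, with absolute error at most $1/3$:*

- *computing $\underline f_{fin}$ when this value is finite and all intervals of $[A]$ and $[b]$ have positive width;*
- *computing $\inf\{x_n:x\in X^{opt}\}$ for a strongly solvable problem.*

*There is $\varepsilon>0$ such that the following holds for each of them.*

*(a) For no fixed integer $a\ge1$ can the task be solved in time $n^{\varepsilon m}L^{O(1)}$ on problems with $n=5m^a$.*

*(b) For no function $\psi$ can the task be solved in time $\psi(m)\,n^{\varepsilon m}L^{O(1)}$ for all $m$ and $n$.*

**Proof.** Put $\varepsilon=\varepsilon_0/200$. By Theorem 3, an algorithm for either task decides Subset Sum.

(a) Given a large $N$, take the least $m\ge m_0$ with $m\log(5m^a)\ge60N$. Then $m\log n=(60+o(1))N$, and both $n$ and $L$ are polynomial in $N$. The total time would be $2^{(60\varepsilon+o(1))N}$, a contradiction.

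(b) Fix $m\ge m_0$ and put $n=2^{\lceil60N/m\rceil}$, which is at least $5m$ for large $N$. The reduction and the algorithm together would take time $O(n^{\varepsilon m+C}N^{C})$, where $C$ does not depend on $m$. If $m\ge C/\varepsilon$, this is $O(2^{120\varepsilon N}N^C)$, again a contradiction. □

The same construction shows, without any hypothesis, how far Lemma 1 fails in the absence of strong solvability.

**Theorem 5** *For all $m\ge m_0$ and $n\ge5m$ there is an $m\times n$ ILP problem, with all intervals of $[A]$ and $[b]$ of positive width, such that $\underline f_{fin}=0$ and the set $\Lambda(0)$ of minimizers has at least $n^{m/60}$ connected components.*

**Proof.** Use the construction of Theorem 3(i) with all list entries equal to zero and $W=1$. All $\ell^k$ vectors $p$ are then zero selections.

For $(A,b)\in\Lambda(0)$, let $\tau_i$ be the entry of $A$ that corresponds to the coefficient $\pi_i$ of $v_i$ in (11), in the part with $\sigma=1$. Lemma 3(c) gives a $\theta$-solution. It has $v_i\ge K-\theta>0$, and therefore $|\tau_i-\pi_i|\le\theta$. By Lemmas 5(b) and 4 there is a vector $p$ with

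$$\tau_i\in[3p_i-\theta,\ 3p_i+2+\theta]\qquad(i=1,\dots,k).$$

Since $\theta<1/2$, these closed intervals are disjoint for different values of $p_i$. Hence $p$ is determined by $A$ and is constant on each component of $\Lambda(0)$. By Lemmas 5(a) and 3(a), every $p$ occurs. There are thus at least $\ell^k$ components, and $\ell^k\ge n^{m/60}$ by (15). □

**Remark** The lower bound $m^{\Omega(m)}$ for $n=5m$ requires intervals in the matrix. If $A$ is exact, then the primal and dual conditions separate for a fixed support of $x$. The inspection of supports, as in [5], then needs only $2^{O(n)}$ linear programs.

The restriction $n\ge5m$ is not essential for the finite infimum if exact coefficients are permitted. For $m\le n<5m$, apply Theorem 3(i) with $\lfloor m/5\rfloor$ rows and append equations $0^Tx=[0,1]$. This does not change the finite optimal values. □

The upper and lower bounds agree only up to a constant factor in the exponent, and the best constant remains open.
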